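# Linear Convergence of the Lagrangian Barrier Method with a Fixed Penalty Parameter on Smooth Convex Programs with a Kuhn–Tucker Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lagrangian barrier method of Conn, Gould and Toint with shifts proportional to the multiplier estimates. On every convex program that has locally Lipschitz gradients and a Kuhn–Tucker point, we prove that the multipliers, the constraint violation and the objective value converge R-linearly, for any fixed penalty parameter and any positive starting multipliers. The subproblems are solved exactly or, if the primal iterates are bounded, to geometrically decreasing tolerances. No second-order condition, error bound, constraint qualification or strict complementarity is assumed.

For the adaptive algorithm on smooth convex programs, with suitable tolerance exponents, bounded primal iterates and bounds treated as general constraints, the penalty parameter stays away from zero if and only if a Kuhn–Tucker point exists. For twice continuously differentiable data, a vanishing floor on the multipliers then keeps the barrier Hessians bounded along the iterates. Linear convergence and boundedness of the penalty parameter can fail for every smaller shift exponent, which answers a question of Conn, Gould and Toint.

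**Keywords:** Barrier methods, multiplier methods, degeneracy, linear convergence.

## 1 Introduction

Our subject is the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad c_i(x)\ge 0\ \ (1\le i\le m),\qquad x\in\mathcal B, \tag{1.1}$$

where $\mathcal B\subseteq\mathbb R^n$ is a nonempty polyhedron, typically given by simple bounds. The main results use three assumptions on the problem.

**AS1:** The functions $f$ and $c_i$ have locally Lipschitz gradients on an open set containing $\mathcal B$.

**AS2:** On $\mathcal B$, the function $f$ is convex and each $c_i$ is concave.

**AS3:** Problem (1.1) has a Kuhn–Tucker point $x_*$.

Conn, Gould and Toint (1995), henceforth CGT, solve (1.1) by repeatedly minimizing over $\mathcal B$ the Lagrangian barrier function

$$\Psi(x,\lambda,s)=f(x)-\sum_{i=1}^m\lambda_is_i\log(c_i(x)+s_i),\qquad s_i=\mu\lambda_i^{\alpha}. \tag{1.2}$$

Here $\lambda>0$ is a multiplier estimate, $\mu>0$ is the penalty parameter and $\alpha\in(0,1]$ is the shift exponent. Except in Section 7, we take $\alpha=1$.

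### 1.1 Background

The classical logarithmic barrier method (Fiacco and McCormick, 1968) sends its penalty parameter to zero, and its Hessians typically become unbounded. Shifts and multiplier estimates were introduced to avoid this.

Polyak (1992) proved that his modified barrier method, which corresponds to $\alpha=0$, converges linearly with a small fixed $\mu$. He assumed linearly independent active gradients, strict complementarity and second-order sufficiency. Powell (1995) treated degenerate linear programs. CGT proved that their adaptive algorithm reduces $\mu$ only finitely often if its iterates have a single limit point and certain Kuhn–Tucker matrices are nonsingular there. For $\alpha<1$ they also needed strict complementarity, and left open what happens without it.

The scaling $\alpha=1$ has also been used with other penalty functions. Tseng and Bertsekas (1993) analysed it for the exponential method on linear programs. Ben-Tal and Zibulevsky (1997), Auslender *et al.* (1999) and Polyak (2002) obtained convergence results on convex programs for penalties with a quadratic branch or a quadratic regularization of the dual kernel. To our knowledge, the linear rates available for smooth multiplier methods require polyhedral structure, second-order conditions or an assumed error bound. For instance, the recent Bregman analysis of Laude (2026) assumes metric subregularity of the Kuhn–Tucker operator.

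For the quadratic augmented Lagrangian, which is not twice differentiable when inequalities are present, Fernández and Solodov (2012) proved local linear convergence under second-order sufficiency alone. In the convex case that method is a Euclidean proximal iteration (Rockafellar, 1976), and quadratic growth of the dual problem suffices (Luque, 1984; Cui *et al.*, 2019).

### 1.2 Motivation

CGT hoped that the Lagrangian barrier method would avoid ill-conditioning and be relatively insensitive to degeneracy. Their theorem on the penalty parameter, however, excludes dependent active gradients and nonisolated solutions. We show that no nondegeneracy is needed for smooth convex programs.

1. Under AS1–AS3, the multipliers, infeasibilities and objective values converge linearly for **every** fixed $\mu>0$ and every $\lambda_0>0$. The subproblems must be solved exactly, or with geometric tolerances and bounded iterates (Theorem 4.4). The problem may be arbitrarily flat, and its feasible set may have empty interior.

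2. Under AS1–AS2, with $\mathcal B=\mathbb R^n$, bounded iterates and the exponents (3.3), the unmodified CGT algorithm keeps $\mu$ away from zero **if and only if** AS3 holds (Theorem 5.1).

3. With a vanishing floor on the multipliers and the inner test (3.1), this equivalence holds for every $\mathcal B$. If AS3 holds and the data are $C^2$, the barrier Hessians then stay bounded along the iterates (Theorem 5.2).

The proof starts from the fact that smoothness forces quadratic growth of the dual problem. That would suffice for a Euclidean proximal method. The barrier iteration is harder, because a single step can throw a nearly optimal multiplier arbitrarily far away (Section 3.2). Most of the analysis is devoted to controlling these jumps.

### 1.3 Outline

Sections 2 and 3 give the notation and the algorithms. Section 4 treats a fixed penalty parameter and Section 5 an adaptive one. Section 6 gives a nonconvex counterpart under additional assumptions. Section 7 shows what fails when hypotheses are removed, and Section 8 covers other penalty functions. The longer proofs are in the appendices.

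## 2 Notation

Norms are Euclidean unless marked otherwise. Maxima and minima of vectors are componentwise, and $w_-=\max(-w,0)$. The letter $C$ denotes positive constants that may change from line to line. They may depend on the problem and the run, but not on an iteration index.

### 2.1 Kuhn–Tucker points

Let $A(x)$ be the Jacobian of $c$, let $\ell(x,\lambda)=f(x)-\lambda^Tc(x)$, and let $N(x)$ be the normal cone to $\mathcal B$ at $x$. We write $f_*$, $c_*$ and $A_*$ for values at $x_*$. Assumption AS3 says that $x_*$ is feasible and that

$$\Lambda=\{\lambda\ge0:\ \lambda^Tc_*=0,\ \ -\nabla_x\ell(x_*,\lambda)\in N(x_*)\}$$

is nonempty. Put

$$d(\lambda)=\operatorname{dist}(\lambda,\Lambda),\qquad e(\lambda)=\operatorname{dist}(-\nabla_x\ell(x_*,\lambda),N(x_*)).$$

By Hoffman's (1952) lemma, the distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities. Since $N(x_*)$ is polyhedral, there is an $h>0$ such that

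$$d(\lambda)\le h\,\big(e(\lambda)+\lambda^Tc_*\big)\qquad\text{for all }\lambda\ge0. \tag{2.1}$$

### 2.2 Lagrange multiplier estimates

Whenever $c(x)+\mu\lambda>0$, define

$$\bar\lambda_i=\frac{\mu\lambda_i^2}{c_i(x)+\mu\lambda_i},\qquad \Delta=\bar\lambda-\lambda. \tag{2.2}$$

Then $\nabla_x\Psi=\nabla_x\ell(x,\bar\lambda)$ and

$$-\mu\Delta_i\ \le\ c_i(x)\ \le\ -\mu\Delta_i\lambda_i/\bar\lambda_i. \tag{2.3}$$

Indeed, the right-hand relation is an equality, and the two outer terms differ by $\mu\Delta_i^2/\bar\lambda_i$. We state (2.3) as two inequalities because Section 4 needs nothing more.

We measure a step by

$$F_i=\frac{\lambda_i\Delta_i^2}{\max(\lambda_i,\bar\lambda_i)},\qquad F=\sum_{i=1}^mF_i .$$

This controls decreases fully, but controls increases only when $\lambda_i$ is not small:

$$|\Delta_i|=\sqrt{F_i}\ \text{ if }\Delta_i\le0,\qquad |\Delta_i|\le\sqrt{F_i}+F_i/\lambda_i\ \text{ always}. \tag{2.4}$$

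The second bound holds because $\Delta_i^2=F_i+\Delta_iF_i/\lambda_i$ when $\Delta_i>0$.

**Lemma 2.1.** *If $\lambda_i,\bar\lambda_i>0$ and (2.3) holds, then for every $y_i\ge0$,*

$$c_i(x)(\bar\lambda_i-y_i)+\tfrac12\mu F_i\le\tfrac32\mu(\lambda_i-y_i)^2. \tag{2.5}$$

**Proof.** We drop the index and distinguish three cases.

If $\Delta>0$, then (2.3) gives $c^2\le-\mu c\Delta$ and $c\Delta\le-\mu F$. Hence

$$c(\bar\lambda-y)\le c\Delta+\frac{c^2}{2\mu}+\frac\mu2(\lambda-y)^2\le-\frac\mu2F+\frac\mu2(\lambda-y)^2 .$$

If $\Delta\le0$ and $y\ge\bar\lambda$, then $F=\Delta^2$ and

$$c(\bar\lambda-y)\le-\mu\Delta(\Delta+\lambda-y)\le-\frac\mu2F+\frac\mu2(\lambda-y)^2 .$$

If $y<\bar\lambda\le\lambda$, then $F=\Delta^2\le(\lambda-y)^2$ and

$$c(\bar\lambda-y)\le\mu|\Delta|(\lambda-y\lambda/\bar\lambda)\le\mu(\lambda-y)^2.\qquad\blacksquare$$

### 2.3 Shorthand

From now on a subscript $k$ is an iteration index, and a second subscript denotes a component. Thus $\bar\lambda_k$, $\Delta_k$ and $F_k$ are evaluated at $(x_k,\lambda_k,\mu_k)$, and $\Psi_k(x)=\Psi(x,\lambda_k,\mu_k\lambda_k)$.

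## 3 The algorithms

### 3.1 Statement of the algorithms

Given a tolerance $\omega_k\ge0$, an *inner iteration* finds $x_k\in\mathcal B$ with

$$c(x_k)+\mu_k\lambda_k>0,\qquad \operatorname{dist}(-\nabla\Psi_k(x_k),N(x_k))\le\omega_k. \tag{3.1}$$

The distance in (3.1) is the projected gradient norm of Calamai and Moré (1987). It equals $\|\nabla\Psi_k(x_k)\|$ when $\mathcal B=\mathbb R^n$.

**Algorithm 3.1 [Fixed penalty parameter].** Choose $\mu>0$ and $\lambda_0>0$. For $k=0,1,\dots$, set $\mu_k=\mu$, find $x_k$ satisfying (3.1), and set $\lambda_{k+1}=\bar\lambda_k$.

The adaptive algorithm accepts a multiplier estimate only if

$$\mu_k\|\Delta_k\|\le\eta_k, \tag{3.2}$$

which is test (3.8) of CGT. We require its exponents to satisfy

$$\alpha_\omega\ge1,\qquad\beta_\omega\ge1,\qquad 0<\beta_\eta<\tfrac12<\alpha_\eta<1. \tag{3.3}$$

**Algorithm 3.2 [Adaptive penalty parameter].**

**Step 0 [Initialization].** Choose $\omega_s,\eta_s>0$, $\mu_0,\tau\in(0,1)$, a floor constant $\phi\ge0$, and $\lambda_0>0$ with all $\lambda_{0,i}\ge\phi$. Set $k=j_0=0$.

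**Step 1 [Inner iteration].** Set $\omega_k=\omega_s\mu_k^{\alpha_\omega+j_k\beta_\omega}$ and $\eta_k=\eta_s\mu_k^{\alpha_\eta+j_k\beta_\eta}$. Find $x_k$ satisfying (3.1).

**Step 2 [Test].** Go to Step 3 if (3.2) holds, and to Step 4 otherwise.

**Step 3 [Accept].** Set $\mu_{k+1}=\mu_k$, $j_{k+1}=j_k+1$ and $\lambda_{k+1}=\max(\bar\lambda_k,\phi\mu_k^{j_{k+1}\beta_\eta})$. Increment $k$ and return to Step 1.

**Step 4 [Reject].** Set $\mu_{k+1}=\tau\mu_k$, $j_{k+1}=0$ and $\lambda_{k+1}=\max(\lambda_k,\phi)$. Increment $k$ and return to Step 1.

For $\phi=0$ and $\mathcal B=\mathbb R^n$, this is the CGT algorithm with shift exponent one and without its termination test. Given $\alpha_\omega,\beta_\omega\ge1$, condition (3.3) allows every pair $(\alpha_\eta,\beta_\eta)$ permitted by their Theorem 5.3(i). The optional floor is related to the practical restrictions on multiplier changes used by Ben-Tal and Zibulevsky (1997).

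### 3.2 Further discussion

All results concern infinite runs. Under AS1–AS2, exact minimizers of the $\Psi_k$ exist whenever the solution set is nonempty and bounded. Indeed, the logarithm grows sublinearly, so a recession direction of $\Psi_k$ on $\mathcal B$ is also one of the solution set.

To see the main difficulty, take $\mathcal B=\mathbb R^2$ and minimize $u$ subject to

$$v\ge0,\qquad -v-u^2\ge0,\qquad u\ge0 .$$

Here $\Lambda=\{(a,a,1):a\ge0\}$. Take one exact step from $\lambda=(\epsilon,\epsilon,1+\delta)$, where $\epsilon,\delta>0$. The shifted constraints force $u^2<2\mu\epsilon$, so $\bar\lambda_3\to1+\delta$ as $\epsilon\to0$. Stationarity gives $2u\bar\lambda_2=\bar\lambda_3-1$, and therefore $\bar\lambda_2\to\infty$. The multiplier update is thus unbounded on every neighbourhood of the optimal multiplier $(0,0,1)$.

## 4 Global convergence analysis

Throughout this section AS1–AS3 hold, and either all $\omega_k$ are zero or $\{x_k\}$ is bounded. In the first case let $X=\mathcal B$. Otherwise let $X=\{x\in\mathcal B:\|x-x_*\|\le R\}$, with $R\ge1$ so large that $X$ contains every $x_k$. For $\lambda\ge0$, define the dual gap and the inner error by

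$$G(\lambda)=f_*-\inf_{x\in X}\ell(x,\lambda),\qquad \varepsilon_k=\ell(x_k,\bar\lambda_k)-\inf_{x\in X}\ell(x,\bar\lambda_k).$$

The function $G$ is convex, takes values in $[0,\infty]$ and vanishes on $\Lambda$. By convexity and (3.1), $\varepsilon_k=0$ in the first case and $0\le\varepsilon_k\le2R\omega_k$ in the second.

The first lemma combines primal smoothness with polyhedrality to obtain dual growth. This mechanism appears in Luo and Tseng (1993) for linear constraints, and in Rockafellar (2023) under strong variational sufficiency. We need a global form that allows unbounded multipliers.

**Lemma 4.1.** *There is a $\kappa>0$, depending only on the problem and $x_*$, such that*

$$G(\lambda)\ge\frac{\kappa\,d(\lambda)^2}{1+\|\lambda\|}\qquad\text{for all }\lambda\ge0. \tag{4.1}$$

**Proof.** Let $T$ be the tangent cone to $\mathcal B$ at $x_*$. Choose $r\in(0,1]$ so that $x_*+p\in\mathcal B$ whenever $p\in T$ and $\|p\|\le r$. Choose $L>\|c_*\|$ so that, for all $\lambda\ge0$ and with $L_\lambda=L(1+\|\lambda\|)$,

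- $\nabla_x\ell(\cdot,\lambda)$ is $L_\lambda$-Lipschitz on $\{x\in\mathcal B:\|x-x_*\|\le r\}$, and
- $\|\nabla_x\ell(x_*,\lambda)\|\le rL_\lambda$.

The projection $w$ of $-\nabla_x\ell(x_*,\lambda)$ onto $T$ satisfies $\|w\|=e(\lambda)$ and $\nabla_x\ell(x_*,\lambda)^Tw=-e(\lambda)^2$. Evaluating $\ell$ at $x_*+w/L_\lambda\in X$, and then using $0\le\lambda^Tc_*\le L_\lambda$, gives

$$G(\lambda)\ge\lambda^Tc_*+\frac{e(\lambda)^2}{2L_\lambda}\ge\frac{(e(\lambda)+\lambda^Tc_*)^2}{4L_\lambda}.$$

By (2.1), we may take $\kappa=1/(4h^2L)$. ∎

**Lemma 4.2.** *For either algorithm and every $y\ge0$,*

$$G(\bar\lambda_k)+\tfrac12\mu_kF_k\le G(y)+\tfrac32\mu_k\|\lambda_k-y\|^2+\varepsilon_k. \tag{4.2}$$

**Proof.** We have $G(\bar\lambda_k)=f_*-\ell(x_k,\bar\lambda_k)+\varepsilon_k$ and $G(y)\ge f_*-\ell(x_k,y)$. Thus $G(\bar\lambda_k)\le G(y)+c(x_k)^T(\bar\lambda_k-y)+\varepsilon_k$. Now sum (2.5) over $i$. ∎

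The next lemma limits the jumps of Section 3.2. Along a direction in which $\Lambda$ is unbounded, the multiplier components cannot all become small.

**Lemma 4.3.** *Let $v\ge0$ satisfy $v^Tc(x)\le0$ for all $x\in X$. Then $v^T\lambda_k\ge v^T\lambda_0$ for all $k$, in either algorithm.*

**Proof.** By (2.3), $v^T\Delta_k\ge-v^Tc(x_k)/\mu_k\ge0$. At every iteration either $\lambda_{k+1}\ge\bar\lambda_k$ or $\lambda_{k+1}\ge\lambda_k$. ∎

We can now state the main result.

**Theorem 4.4.** *Suppose that AS1–AS3 hold, and run Algorithm 3.1 with any $\mu>0$ and $\lambda_0>0$. Suppose either that all $\omega_k=0$, or that $\{x_k\}$ is bounded and $\omega_k=O(\gamma^k)$ for some $\gamma\in(0,1)$. Then there are $\lambda_*\in\Lambda$ and $\rho\in(0,1)$ such that*

*(i) $\|\lambda_k-\lambda_*\|=O(\rho^k)$;*

*(ii) $|f(x_k)-f_*|+\|c(x_k)_-\|+\sum_i|\lambda_{k+1,i}\,c_i(x_k)|=O(\rho^k)$.*

*(iii) If all $\omega_k=0$, the dual gap decreases Q-linearly from $k=1$ onwards. With $M=1+\sup_k\|\lambda_k\|$ and $z=3\mu M/(2\kappa)$,*

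$$G(\lambda_{k+1})\le\begin{cases}z\,G(\lambda_k)&\text{if }z\le\frac12,\\[2pt] \left(1-\frac1{4z}\right)G(\lambda_k)&\text{if }z>\frac12.\end{cases}$$

**Proof.** See Appendix A. ∎

In particular, every limit point of $\{x_k\}$ solves (1.1).

**Corollary 4.5.** *If, in addition, $f$ and $c$ are analytic on an open set containing $\mathcal B$ and $\{x_k\}$ is bounded, then the distance from $x_k$ to the solution set tends to zero R-linearly.*

**Proof.** On compact subsets of $\mathcal B$, this distance is at most $C(|f(x)-f_*|+\|c(x)_-\|)^\nu$ for some $\nu>0$. This is the Łojasiewicz error bound for analytic systems (Luo and Pang, 1994). Apply part (ii). ∎

## 5 Asymptotic convergence analysis

Theorem 4.4 does not settle the behaviour of Algorithm 3.2. The test (3.2) demands a prescribed rate at every step, and each rejection resets the inner tolerance. A complete answer is nevertheless available.

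**Theorem 5.1.** *Suppose that AS1–AS2 hold, and that either $\mathcal B=\mathbb R^n$ or $\phi>0$. Let Algorithm 3.2, with exponents (3.3), generate a bounded sequence $\{x_k\}$. Then*

$$\inf_k\mu_k>0\quad\Longleftrightarrow\quad\text{problem (1.1) has a Kuhn–Tucker point.}$$

*In that case $\mu_k$ eventually equals some $\mu_{\min}$, and for some $\lambda_*\in\Lambda$,*

$$\|\lambda_k-\lambda_*\|+|f(x_k)-f_*|+\|c(x_k)_-\|=O\big(\mu_{\min}^{\beta_\eta k}\big). \tag{5.1}$$

**Proof.** See Appendix B. ∎

Boundedness of $\{x_k\}$ is automatic if the feasible set is nonempty and bounded. The shifts are bounded by (B.1) below, and relaxing concave constraints by a constant leaves the recession cone unchanged.

CGT warn that a bounded penalty parameter need not prevent numerical difficulties without strict complementarity, because the singularity of the logarithm then approaches the solution. The floor keeps the Hessians bounded even in that situation.

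**Theorem 5.2.** *In Theorem 5.1, suppose also that AS3 holds, that $\phi>0$, and that $f$ and $c$ are $C^2$. Then, for all large $k$, the segment $[x_{k-1},x_k]$ lies in the domain of $\Psi_k$, and*

$$\|\nabla^2\Psi_k(x)\|\le C\qquad\text{for all }x\in[x_{k-1},x_k].$$

**Proof.** Let $k$ be so large that iterations $k-1$ and $k$ are accepted with $\mu=\mu_{\min}$. Put $t_i(x)=\mu\lambda_{k,i}/(c_i(x)+\mu\lambda_{k,i})$. Then

$$\nabla^2\Psi_k=\nabla^2f-\sum_it_i\lambda_{k,i}\nabla^2c_i+\frac1\mu\sum_it_i^2\,\nabla c_i\nabla c_i^T. \tag{5.2}$$

The floor and (3.2) give

$$t_i(x_k)=1+\Delta_{k,i}/\lambda_{k,i}\le1+\eta_s\mu^{\alpha_\eta-1}/\phi .$$

At the other endpoint, the inequality $a(a-b)/b\ge-b/4$ for $b>0$ gives

$$c_i(x_{k-1})\ge-\mu\bar\lambda_{k-1,i}/4\ge-\mu\lambda_{k,i}/4 .$$

Hence $0<t_i(x_{k-1})\le4/3$. By concavity of $c_i$, the function $t_i$ is positive on the segment and no larger than its maximum at the endpoints. Since $\{x_k\}$ and $\{\lambda_k\}$ are bounded, so is (5.2). ∎

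If $f$ is strongly convex and the $c_i$ are concave on $\mathbb R^n$, then (5.2) also bounds the smallest eigenvalue from below. The condition numbers are then bounded, however degenerate the constraints may be.

## 6 Second-order conditions

Without convexity, a weak second-order condition can replace Lemmas 4.1 and 4.2. In this section $\mathcal B=\mathbb R^n$ and the data are $C^2$.

Call $\lambda_*\in\Lambda$ *noncritical* if, for all $(x,\lambda)$ near $(x_*,\lambda_*)$,

$$\|x-x_*\|+d(\lambda)\le C\big(\|\nabla_x\ell(x,\lambda)\|+\|\min(c(x),\lambda)\|\big). \tag{6.1}$$

This is equivalent to the usual definition, and it follows from second-order sufficiency at $(x_*,\lambda_*)$ (Izmailov and Solodov, 2014, Section 1.3). The Mangasarian–Fromovitz condition says that no nonzero $v\ge0$ satisfies $A_*^Tv=0$ and $c_*^Tv=0$.

**Theorem 6.1.** *Let $\mathcal B=\mathbb R^n$, and let $f$ and $c$ be $C^2$, with no convexity assumed. Suppose that the iterates $x_k$ of Algorithm 3.2, with exponents (3.3), converge to a Kuhn–Tucker point at which the Mangasarian–Fromovitz condition holds and every multiplier is noncritical. Then $\inf_k\mu_k>0$.*

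**Proof.** See Appendix C. ∎

For $\mathcal B=\mathbb R^n$ and these exponents, this extends Theorem 5.3(i) of CGT to dependent active gradients and nonunique multipliers.

## 7 The role of the assumptions

### 7.1 The shift exponent and smoothness

For a general exponent, the update is $\bar\lambda_i=\lambda_is_i/(c_i(x)+s_i)$ with $s_i=\mu\lambda_i^\alpha$. The CGT test is still (3.2).

**Theorem 7.1.** *Let $0\le\alpha\le1$ and $1<p\le2$, with $(\alpha,p)\ne(1,2)$. Take $f(x)=|x|^p/p$, $c(x)=x$ and $\mathcal B=\mathbb R$, and minimize exactly. For every fixed $\mu>0$ and every $\lambda_0>0$, the multipliers converge to zero sublinearly. The adaptive algorithm with $\phi=0$ drives $\mu_k$ to zero.*

**Proof.** Stationarity gives $x_k=\bar\lambda_k^{1/(p-1)}>0$. For fixed $\mu$, therefore,

$$0<\frac{\lambda_k}{\lambda_{k+1}}-1=\frac{\lambda_{k+1}^{1/(p-1)}}{\mu\lambda_k^\alpha}\le\frac{\lambda_k^{1/(p-1)-\alpha}}{\mu}.$$

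Thus $\lambda_k$ decreases, and the equality excludes a positive limit. Since $1/(p-1)>\alpha$, the ratio $\lambda_{k+1}/\lambda_k$ tends to one. If the adaptive parameter were eventually constant, (3.2) would force R-linear convergence, which we have just excluded. ∎

The case $p=2$ answers the question that follows Theorem 5.3 of CGT: for every $\alpha<1$, that theorem is false without strict complementarity. The case $\alpha=1$ shows that Hölder continuous gradients cannot replace AS1.

For $(\alpha,p)=(1,2)$ we get $\lambda_{k+1}=t\lambda_k$, where $t^2=\mu(1-t)$. Here $G(\lambda)=\lambda^2/2$, so the order $\mu$ in Theorem 4.4(iii) is attained.

For Polyak's method, the existence of one strictly complementary pair restores linear convergence of the multipliers.

**Theorem 7.2.** *Suppose that AS1–AS3 hold and that $\lambda^\circ+c_*>0$ for some $\lambda^\circ\in\Lambda$. For $\alpha=0$, exact minimization, any fixed $\mu>0$ and any $\lambda_0>0$, the multipliers converge R-linearly to a point of $\Lambda$.*

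**Proof.** Now $c_i(x_k)=-\mu\Delta_{k,i}/\lambda_{k+1,i}$. As in Lemma 4.2,

$$G(\lambda_{k+1})\le G(y)+c(x_k)^T(\lambda_{k+1}-y)\qquad(y\ge0). \tag{7.1}$$

The convex function $H(\lambda)=\sum_i(\lambda_i-\lambda_i^\circ\log\lambda_i)$ therefore satisfies

$$H(\lambda_{k+1})-H(\lambda_k)\le\nabla H(\lambda_{k+1})^T\Delta_k=-c(x_k)^T(\lambda_{k+1}-\lambda^\circ)/\mu\le0 .$$

So $\{\lambda_k\}$ is bounded, and its components with $\lambda_i^\circ>0$ stay away from zero. The other components have $c_{*,i}>0$. If $\hat\lambda$ is the projection of $\lambda_k$ onto $\Lambda$, it follows from (4.1) and $G(\lambda)\ge\lambda^Tc_*$ that

$$\sum_i(\lambda_{k,i}-\hat\lambda_i)^2/\lambda_{k,i}\le C\big(d(\lambda_k)^2+\lambda_k^Tc_*\big)\le CG(\lambda_k).$$

Relation (2.3), and hence (2.5), holds with $\mu/\lambda_{k,i}$ in place of $\mu$. Taking $y=(1-\theta)\lambda_k+\theta\hat\lambda$ in (7.1) gives, for $k\ge1$,

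$$G(\lambda_{k+1})+\|\Delta_k\|^2/C\le(1-\theta+C\theta^2)G(\lambda_k).$$

For a small fixed $\theta>0$, both $G(\lambda_k)$ and $\|\Delta_k\|$ decay geometrically. By (4.1), the limit of $\{\lambda_k\}$ lies in $\Lambda$. ∎

### 7.2 The floor and the inner test

Theorem 5.2 fails for $\phi=0$. Take $f(x)=x^2/2$, $c(x)=x$, $\mathcal B=\mathbb R$, $\mu_0=\frac12$, $\omega_s=\frac14$ and $\alpha_\omega=\beta_\omega=\eta_s=1$. With $\omega_k=2^{-k-3}$, set

$$\lambda_k=\begin{cases}\omega_k^3&k\text{ even},\\ \omega_k^4&k\text{ odd},\end{cases}\qquad x_k=\tfrac12\lambda_k\Big(\frac{\lambda_k}{\lambda_{k+1}}-1\Big).$$

Then $\bar\lambda_k=\lambda_{k+1}$. For even $k$ we have $0<x_k\le8\omega_k^2\le\omega_k$, and for odd $k$ we have $-\lambda_k/2<x_k<0$. Hence (3.1) and (3.2) always hold. Yet $\Psi_k''(x_k)=1+2\cdot4^k$ for odd $k$.

When bounds are handled separately, CGT test $\|x-P[x-\nabla\Psi_k(x)]\|\le\omega_k$, where $P$ projects onto $\mathcal B$. This test is too weak for Theorem 5.1. Take $f=0$, $c(x)=-x$, $\mathcal B=[0,\infty)$, $\alpha_\omega=1$ and $\lambda_0\le\omega_s$. As long as no step has been accepted, every $x\in[0,\mu_k\lambda_0)$ passes. Choosing $x_k$ near the right endpoint makes $\bar\lambda_k$ arbitrarily large, so every step can be rejected.

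## 8 Further comments

### 8.1 Other penalty functions

Replace $\Psi$ by

$$f(x)-\mu\sum_i\lambda_i^2\,\psi\big(c_i(x)/(\mu\lambda_i)\big),$$

and (2.2) by $\bar\lambda_i=\lambda_i\psi'(c_i(x)/(\mu\lambda_i))$, where $\psi'>0$. The first condition in (3.1) is replaced by membership of the domain of this function. Relation (2.3) holds provided that

$$1-\psi'(u)\le u\le 1/\psi'(u)-1 \tag{8.1}$$

throughout the domain of $\psi$. Section 4 and Appendix A use the penalty only through (2.3), the positivity of $\bar\lambda$ and the identity $\nabla_x\Psi=\nabla_x\ell(x,\bar\lambda)$. We obtain the following.

**Corollary 8.1.** *Under its stated assumptions, Theorem 4.4 holds for every such $\psi$ satisfying (8.1).*

This covers $\psi(u)=1-e^{-u}$, which gives the exponential method with the multiplier-dependent penalties of Tseng and Bertsekas (1993). It also covers the quadratic-logarithmic penalty of Ben-Tal and Zibulevsky (1997), for which $\psi'(u)=1/(1+u)$ when $u\ge-\frac12$ and $\psi'(u)=-4u$ otherwise.

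### 8.2 Final comments

Our rates count outer iterations. Their constants depend on Hoffman and Lipschitz constants and on the run, so they are not polynomial complexity bounds. We also make no claim that $\{x_k\}$ itself converges when the solution is not unique.

# Appendix

## A Details of proofs from Section 4

We prove Theorem 4.4. Choose $b\ge0$ and $\gamma\in(0,1)$ with $\varepsilon_k\le b\gamma^k$, taking $b=0$ in the exact case. Define

$$V_k=G(\lambda_k)+\frac{2b\gamma^k}{1-\gamma},\qquad M_K=1+\max_{0\le k\le K}\|\lambda_k\| .$$

By (4.2) with $y\in\Lambda$, the number $V_k$ is finite for $k\ge1$.

### A.1 Descent

Let $1\le k\le K$, let $\hat\lambda$ be the projection of $\lambda_k$ onto $\Lambda$, and let $\theta\in[0,1]$. Take $y=(1-\theta)\lambda_k+\theta\hat\lambda$ in (4.2). Convexity of $G$ and (4.1) give

$$G(\lambda_{k+1})+\frac\mu2F_k\le\Big(1-\theta+\frac{3\mu M_K}{2\kappa}\theta^2\Big)G(\lambda_k)+b\gamma^k. \tag{A.1}$$

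For $\theta=\min(1,\kappa/(3\mu M_K))$, the bracket is at most $1-\theta/2$. With $a=\frac12\min(1-\gamma,\kappa/(3\mu))$, we obtain

$$V_k-V_{k+1}\ge\frac\mu2F_k+\frac a{M_K}V_k. \tag{A.2}$$

Hence $V_k$ is nonincreasing for $k\ge1$, and $\sum_{k\ge1}F_k\le2V_1/\mu$.

We next use the summation device familiar from Łojasiewicz arguments (see Attouch and Bolte, 2009). The right side of (A.2) is at least $\sqrt{2a\mu F_kV_k/M_K}$. The left side is at most $2\sqrt{V_k}\,(\sqrt{V_k}-\sqrt{V_{k+1}})$. Therefore

$$\sqrt{F_k}\le\sqrt{2M_K/(a\mu)}\,\big(\sqrt{V_k}-\sqrt{V_{k+1}}\big),$$

which also holds when $V_k=0$, since then $F_k=0$. Summing gives

$$S_K:=\sum_{k=1}^K\big(\sqrt{F_k}+F_k\big)\le C\sqrt{M_K}, \tag{A.3}$$

with $C$ independent of $K$.

### A.2 The size of a single jump

We claim that there is a $C_0\ge1$ such that

$$\|\lambda_{k+1}\|_\infty\le C_0(1+\|\lambda_k\|_\infty)\qquad\text{for all }k\ge0. \tag{A.4}$$

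Otherwise there is a subsequence along which $\|\lambda_{k+1}\|/(1+\|\lambda_k\|)\to\infty$ and $\lambda_{k+1}/\|\lambda_{k+1}\|$ tends to a unit vector $v\ge0$.

Since $G(\lambda_{k+1})\le V_1$, every $x\in X$ satisfies $\lambda_{k+1}^Tc(x)\le f(x)-f_*+V_1$. Dividing by $\|\lambda_{k+1}\|$ and passing to the limit gives $v^Tc(x)\le0$. By Lemma 4.3,

$$v^T\lambda_k\ge v^T\lambda_0>0 .$$

Now let $v_i>0$. Along the subsequence, $\lambda_{k+1,i}\to\infty$ and $\lambda_{k,i}/\lambda_{k+1,i}\to0$. Thus, eventually,

$$F_{k,i}=\lambda_{k,i}\lambda_{k+1,i}\,(1-\lambda_{k,i}/\lambda_{k+1,i})^2 .$$

As $F_k$ is bounded, $\lambda_{k,i}\to0$. Hence $v^T\lambda_k\to0$ along the subsequence, a contradiction.

### A.3 Boundedness of the multipliers

The idea is that only the last jump of each component matters. Fix $K\ge1$. Let $k_i$ be the last index in $\{1,\dots,K\}$ with $\lambda_{k,i}<1$, and let $k_i=0$ if there is none.

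By (2.4), the total decrease of component $i$ between indices $1$ and $K$ is at most $S_K$. Therefore

$$\lambda_{k,i}\le1+S_K\qquad(1\le k\le k_i).$$

From index $k_i+1$ to $K$, the component is at least one. Its total increase there is thus also at most $S_K$, by (2.4). With (A.4), this gives

$$\lambda_{k,i}\le\lambda_{k_i+1,i}+S_K\le C_0(1+\|\lambda_{k_i}\|_\infty)+S_K\qquad(k_i<k\le K).$$

List the distinct elements of $\{0,k_1,\dots,k_m,K\}$ as $n_0<\dots<n_r$, so that $r\le m+1$. Put $u_l=\max_{k\le n_l}\|\lambda_k\|_\infty$. If $n_{l-1}<k\le n_l$, then each $i$ has either $k\le k_i$ or $k_i\le n_{l-1}$. The last two displays show that

$$u_l\le C_0(1+u_{l-1})+S_K .$$

Iterating at most $m+1$ times and using (A.3), we find

$$M_K\le C(1+S_K)\le C\big(1+\sqrt{M_K}\big),$$

with $C$ independent of $K$. Hence $M=\sup_KM_K$ is finite.

### A.4 Rates

Put $\rho^2=1-a/M$. By (A.2), the quantities $V_k$, $F_k$ and $\varepsilon_k$ are $O(\rho^{2k})$. Thus $T_k=\sum_{j\ge k}\sqrt{F_j}=O(\rho^k)$.

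By (2.4), each sequence $\lambda_{k,i}-T_k$ is nondecreasing. It is bounded, so $\lambda_{k,i}$ has a limit $\lambda_{*,i}$, and $\lambda_{k,i}\le\lambda_{*,i}+T_k$. There are two cases.

- If $\lambda_{*,i}=0$, then $0<\lambda_{k,i}\le T_k=O(\rho^k)$.
- If $\lambda_{*,i}>0$, then $\inf_k\lambda_{k,i}>0$. Hence (2.4) gives $|\Delta_{k,i}|=O(\rho^k)$, and summing gives $|\lambda_{k,i}-\lambda_{*,i}|=O(\rho^k)$.

Lemma 4.1 shows that $d(\lambda_*)=0$. This proves (i).

By (2.3), $\|c(x_k)_-\|\le\mu\|\Delta_k\|$ and $|\bar\lambda_{k,i}c_i(x_k)|\le C|\Delta_{k,i}|$. Moreover, $\ell(x_k,\lambda_*)\ge f_*$ and $\ell(x_k,\bar\lambda_k)\le f_*+\varepsilon_k$. Using (2.3) once more,

$$-\mu\lambda_*^T\Delta_k\le f(x_k)-f_*\le\varepsilon_k-\mu\lambda_k^T\Delta_k. \tag{A.5}$$

This proves (ii). For (iii), set $b=0$ in (A.1), replace $M_K$ by $M$, and minimize over $\theta\in[0,1]$. ∎

## B Details of proofs from Section 5

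We prove Theorem 5.1. Write $\beta=\beta_\eta$ and $\pi_k=\mu_k^{\beta j_k}\le1$. A *phase* is a maximal block of iterations with the same penalty parameter.

During a phase with parameter $\mu$, including its final rejection if there is one, (3.2) bounds the total change of the multipliers by

$$\sum_{j\ge0}\big(\eta_s\mu^{\alpha_\eta-1}+\sqrt m\,\phi\big)\mu^{\beta j}\le C\mu^{\alpha_\eta-1}.$$

Summing this geometrically growing bound over the phases, in the spirit of Lemma B.1 of CGT, gives

$$1+\|\lambda_k\|\le C\mu_k^{\alpha_\eta-1}. \tag{B.1}$$

### B.1 Necessity and the rate

Suppose that $\inf_k\mu_k>0$. Then all late iterations are accepted, so $\|\Delta_k\|$ and $\|\lambda_{k+1}-\bar\lambda_k\|$ are $O(\mu_{\min}^{\beta k})$. Thus $\lambda_k$ and $\bar\lambda_k$ converge at this rate to some $\lambda_*\ge0$.

By (2.3), the constraint violations and the products $\bar\lambda_{k,i}c_i(x_k)$ tend to zero at the same rate. Since $N(\cdot)$ has closed graph, (3.1) shows that every limit point of the bounded sequence $\{x_k\}$ is a Kuhn–Tucker point with multiplier $\lambda_*$. Under AS2, all Kuhn–Tucker points have the same multipliers. Finally, (A.5) remains valid for large $k$ and gives (5.1).

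### B.2 Estimates for one iteration

Now assume AS3, and put

$$Q_k=d(\lambda_k)^2+\omega_k/\mu_k .$$

Take $y$ in (4.2) to be the projection of $\lambda_k$ onto $\Lambda$. With (4.1), this gives

$$d(\bar\lambda_k)^2\le C\mu_k(1+\|\bar\lambda_k\|)Q_k,\qquad F_k\le CQ_k. \tag{B.2}$$

We claim that, whether or not iteration $k$ is accepted,

$$\|\Delta_k\|\le C\big(\sqrt{Q_k}+Q_k/\pi_k\big). \tag{B.3}$$

If $\phi>0$, then $\lambda_{k,i}\ge\phi\pi_k$, and (B.3) follows from (2.4) and (B.2).

Suppose instead that $\phi=0$, so that $\mathcal B=\mathbb R^n$. Let $\delta=\min_i\lambda_{0,i}$ and $J_k=\{i:\lambda_{k,i}\ge\delta\}$. We first show that

$$\|w\|\le C\big(\|w_-\|+\|w_{J_k}\|+\|A_*^Tw\|+|c_*^Tw|\big)\qquad\text{for all }w\in\mathbb R^m. \tag{B.4}$$

Suppose the right side vanished at some $v\ne0$. Then $v\ge0$, and the concave function $v^Tc$ has zero value and zero gradient at $x_*$. It is therefore nonpositive, and Lemma 4.3 gives $v^T\lambda_k\ge\delta\|v\|_1$. But $v$ is supported where $\lambda_{k,i}<\delta$, which is a contradiction. Compactness of the unit sphere and homogeneity now give (B.4). The constant is uniform because there are finitely many sets $J_k$.

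Apply (B.4) to $w=\Delta_k$. By (2.4), the first two terms total at most $2\sqrt{F_k}+F_k/\delta$. Since $A_*^T\lambda$ and $c_*^T\lambda$ are constant on $\Lambda$, the last two total at most $C(d(\lambda_k)+d(\bar\lambda_k))$. By (B.1) and (B.2), $d(\bar\lambda_k)^2\le C(1+\|\Delta_k\|)Q_k$. Altogether,

$$\|\Delta_k\|\le C\Big(\sqrt{Q_k}+Q_k+\sqrt{\|\Delta_k\|Q_k}\Big).$$

Young's inequality absorbs the last term, which proves (B.3).

### B.3 Sufficiency

Suppose that $\mu_k\to0$. We derive a contradiction using only the rules of the algorithm and the validity of (B.1)–(B.3) for large $k$.

By (3.3), $\omega_k/\mu_k\le\omega_s\pi_k^2$. Put $C_2=2m\phi^2+\omega_s$. At an accepted iteration, $\|\bar\lambda_k\|\le\|\lambda_{k+1}\|$ and $\|\lambda_{k+1}-\bar\lambda_k\|\le\sqrt m\,\phi\pi_{k+1}$. Hence (B.2) gives

$$Q_{k+1}\le C_1\mu_{k+1}(1+\|\lambda_{k+1}\|)Q_k+C_2\pi_{k+1}^2. \tag{B.5}$$

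If iterations $k,\dots,k'-1$ are all rejected, then $\lambda_{k'}=\max(\lambda_k,\phi)$ and $j_{k'}=0$. In that case

$$Q_{k'}\le2Q_k+C_2. \tag{B.6}$$

We claim that, for any $\xi\in(0,2\beta]$,

$$\mu_k^{1-\xi}(1+\|\lambda_k\|)\to0\quad\Longrightarrow\quad Q_k\le C\mu_k^{\xi j_k}. \tag{B.7}$$

To see this, put $q_k=Q_k/\mu_k^{\xi j_k}$. By (B.5), late accepted iterations satisfy $q_{k+1}\le q_k/4+C_2$. By (B.6), any run of rejections satisfies $q_{k'}\le2q_k+C_2$. An acceptance followed by any number of rejections therefore takes $q$ to at most $q/2+3C_2$. So $\{q_k\}$ is bounded, as claimed.

We apply (B.7) twice.

*First application.* Choose $\xi$ with $\beta<\xi<\min(2\beta,\alpha_\eta)$. The hypothesis of (B.7) follows from (B.1). Then (B.3) gives

$$\|\Delta_k\|\le C\big(\mu_0^{\xi j_k/2}+\mu_0^{(\xi-\beta)j_k}\big).$$

The total change of the multipliers in a phase is thus bounded by a constant. Counting phases improves (B.1) to

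$$1+\|\lambda_k\|\le C(1+|\log\mu_k|).$$

*Second application.* Since $2\beta<1$, we may now take $\xi=2\beta$. This gives $Q_k\le C\pi_k^2$, and then $\|\Delta_k\|\le C\pi_k$ by (B.3).

On the other hand, $\eta_k/\mu_k=\eta_s\mu_k^{\alpha_\eta-1}\pi_k$, and $\mu_k^{\alpha_\eta-1}\to\infty$. So (3.2) holds for all large $k$, which contradicts $\mu_k\to0$. ∎

## C Details of proofs from Section 6

We prove Theorem 6.1. Suppose that $\mu_k\to0$. The bound (B.1) does not use convexity, and the Mangasarian–Fromovitz condition gives (B.4) directly. By Sections B.2 and B.3, it suffices to prove (B.2) for large $k$.

By (B.1), $\mu_k\|\lambda_k\|^2\le C\mu_k^{2\alpha_\eta-1}\to0$. Hence (2.2) shows that $\bar\lambda_{k,i}\to0$ whenever $c_{*,i}>0$. If $\{\bar\lambda_k\}$ were unbounded, then by (3.1) a normalized limit would violate the Mangasarian–Fromovitz condition. So $\{\bar\lambda_k\}$ is bounded, and its limit points lie in the compact set $\Lambda$. Consequently (6.1) holds at $(x_k,\bar\lambda_k)$, with one constant, for all large $k$.

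Let $y$ be the projection of $\lambda_k$ onto $\Lambda$, and let $r_k=\|x_k-x_*\|$. Taylor's theorem and $\ell(x_*,\bar\lambda_k)\le f_*$ give

$$\ell(x_k,y)\ge f_*-Cr_k^2,\qquad \ell(x_k,\bar\lambda_k)\le f_*+\omega_kr_k+Cr_k^2 .$$

Subtracting and using (6.1), we find a constant $K\ge1$ such that

$$d(\bar\lambda_k)^2\le c(x_k)^T(\bar\lambda_k-y)+K\|\min(c(x_k),\bar\lambda_k)\|^2+K\omega_k^2. \tag{C.1}$$

We now show that, for small $\mu$, each component satisfies

$$c(\bar\lambda-y)+K\min(c,\bar\lambda)^2+\tfrac14\mu F\le4(K+2)\mu(\lambda-y)^2, \tag{C.2}$$

where indices are dropped. Put $t=\bar\lambda/\lambda$ and $t_0=1/(4K+4)$.

If $t\ge t_0$, then $\min(c,\bar\lambda)^2\le c^2\le\mu^2F/t_0^2$. So (C.2) follows from (2.5) once $\mu\le t_0^2/(4K)$.

If $t<t_0$, then $c\ge\mu\lambda$, $F\le\lambda^2$ and $\min(c,\bar\lambda)^2\le c\bar\lambda\le\mu\lambda^2$. The left side of (C.2) is then at most

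$$c\big((K+1)\bar\lambda-y\big)+\mu\lambda^2/4 .$$

For $y>\lambda/2$, this is at most $-c\lambda/4+\mu\lambda^2/4\le0$. For $y\le\lambda/2$, it is at most $(K+2)\mu\lambda^2\le4(K+2)\mu(\lambda-y)^2$. This proves (C.2).

Summing (C.2) over the components and using (C.1) gives

$$d(\bar\lambda_k)^2+\tfrac14\mu_kF_k\le C\mu_kd(\lambda_k)^2+K\omega_k^2\le C\mu_kQ_k,$$

which implies (B.2). ∎
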